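# Minimax Efficiency Analysis of Continuous-time System Identification with Unknown Intersample Behaviour and Random Input Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurately a continuous-time transfer function can be estimated when the intersample behaviour of its input is unknown. We consider a stable, strictly proper output error model in open loop with white Gaussian noise. The input is ergodic and satisfies moment and excitation conditions, but no hold, band limit or smoothness is assumed. In this class, no deterministic choice of input sampling instants permits consistent estimation. Additional input measurements at Poisson times, at any positive rate, restore the root-$N$ rate. We derive the exact local minimax covariance over the inputs that share a conditional mean and variance given the regular samples, and construct an instrumental variable estimator that attains it without knowing either. If the input is an unknown time-invariant function of its samples, the estimator attains the Cramér-Rao lower bound for known intersample behaviour. For each linear combination of the parameters, no sequential measurement schedule improves on the infimum over Poisson schedules with the same budget.

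## 1 Introduction

A continuous-time (CT) system responds to the whole path of its input, whereas an identification algorithm sees only samples. The gap is normally filled by assuming an intersample behaviour, such as a zero-order hold (ZOH) or a band limit, and a wrong assumption produces systematic errors [16]. For the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) [21], Pan et al. [11] showed that a misspecified intersample behaviour generically destroys consistency. In [12] they derived the asymptotic Cramér-Rao lower bound (CRLB) of the output error (OE) model and showed that the SRIVC estimator attains it, provided that the intersample behaviour of the input is known exactly.

This knowledge is unavailable in environmental modelling and in cascaded systems [11], and whenever an imperfect actuator lies between the computer and the plant. Existing alternatives replace it by other knowledge. The input is a multisine in [4] and an exponential polynomial in [8], and its intersample behaviour is assumed known in the kernel method of [3]. The regression method of [15] needs a condition on aliasing. Covariance matching needs no input model, but its accuracy analysis is for small sampling periods [18]. To our knowledge, no attainable counterpart of the bound in [12] is available for an unknown intersample behaviour at a fixed sampling period.

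The objective of this paper is to obtain such a bound. We treat stable, strictly proper OE models in open loop, with ergodic inputs that satisfy the moment and excitation conditions of Section 3. We first show that deterministic sampling of the input cannot identify the system. We therefore allow extra input measurements at random times, called *probes*, and derive a local minimax lower bound for Poisson probing and another for arbitrary sequential probing. We then construct an instrumental variable estimator that attains the first bound, and comes arbitrarily close to the second for suitable probing intensities.

The bound is simplest when the conditional variance of the input given its samples is a constant $\sigma^2$, and probes arrive at a constant mean rate of $\beta$ per sampling period $T$. It is then the frequency-domain form of the CRLB in [12], with the input replaced by its conditional mean and the noise variance $\lambda$ replaced by

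$$
\lambda+\frac{\sigma^2}{\beta}\sum_{l\in\mathbb Z}\left|G^*\!\left(\mathrm i\,\frac{\omega+2\pi l}{T}\right)\right|^2, \tag{1}
$$

where $G^*$ is the system. In particular, an unknown deterministic hold, for which $\sigma=0$, costs nothing asymptotically, however small $\beta>0$ is.

Several of our tools come from other fields. Random sampling is a classical remedy for aliasing in spectral estimation [7,17]. Our residual uses inverse probability weighting [5], which was applied to randomly sampled covariates of point processes in [13,20]. Control variates give efficient estimators with missing regressors in independent data [14], and efficiency through a growing set of instruments goes back to [2,9]. The treatment of sequential designs follows Armstrong [1]. The present problem differs from these regression problems in that the regressor is a path that is never observed completely, each probe affects all later residuals, and no mixing condition is imposed.

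Section 2 defines the model, the probing schedules, the estimator and the risk. Section 3 contains the theorems, Section 4 evaluates the bound for a first order system, and Section 5 concludes. The least favourable inputs are constructed in the Appendix.

## 2 Preliminaries

This section describes the data, the estimator and the criterion by which estimators are compared.

### 2.1 System and Model Definitions

Let $p$ be the differential operator and $t_k=kT$. The model is $B(p)/A(p)$, where

$$
A(p)=a_1p^n+\dots+a_np+1,\qquad B(p)=b_0p^m+\dots+b_m,
$$

and $\theta=[a_1\ \dots\ a_n\ b_0\ \dots\ b_m]^\top\in\Theta$. Its impulse response is $g_\theta$, with $g_\theta(t)=0$ for $t\le0$. For a CT signal $f$, write

$$
(\mathcal G_\theta f)_k=\int_{-\infty}^{t_k}g_\theta(t_k-t)f(t)\,dt .
$$

The system $G^*$ has parameter $\theta^*$, and we put $\mathcal G=\mathcal G_{\theta^*}$. The output observations are

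$$
y(t_k)=(\mathcal Gu)_k+e(t_k),\qquad k=1,\dots,N .
$$

The user also has a regular record $r_0,\dots,r_N$, taken from a sequence $r=(r_k)_{k\in\mathbb Z}$ of scalars or vectors. Typically $r_k=u(t_k)$, but $r_k$ may also be the command sent to an actuator. The best interpolation of the input from the record, and its error variance, are

$$
\bar u(t)=\mathbb E\{u(t)\mid r\},\qquad \sigma^2(t)=\operatorname{Var}\{u(t)\mid r\}.
$$

Neither is known to the user.

We use two Hilbert spaces of signals determined by the record. The space $\mathcal H$ consists of the square integrable sequences $\zeta$ for which $\zeta_k$ is a fixed function of $(r_{k+l})_{l\in\mathbb Z}$. The space $\mathcal K$ consists of the square integrable CT signals $f$ for which $f(t_k+\tau)$, $0\le\tau<T$, is a fixed function of $\tau$ and $(r_{k+l})_{l\in\mathbb Z}$. Their inner products are

$$
\langle\zeta,\zeta'\rangle=\mathbb E\{\zeta_0\zeta_0'\},\qquad \langle f,f'\rangle=\mathbb E\int_0^Tf(t)f'(t)\,dt .
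$$

We also write $\|f\|_1=\mathbb E\int_0^T|f|\,dt$. For a stable, strictly proper system, $\mathcal G$ is bounded from $\mathcal K$ to $\mathcal H$, with adjoint

$$
(\mathcal G^\dagger\zeta)(t)=\sum_k g_{\theta^*}(t_k-t)\zeta_k .
$$

Finally, let $\psi=\partial_\theta\mathcal G_\theta u$ and $\bar\psi=\partial_\theta\mathcal G_\theta\bar u$, both evaluated at $\theta^*$, so that $\bar\psi_k=\mathbb E\{\psi_k\mid r\}$. The CRLB for known intersample behaviour [12, Theorem 1] is

$$
P_{CR}=\lambda\,\mathbb E\{\psi_0\psi_0^\top\}^{-1}.
$$

### 2.2 Probing Schedules

A probe is a measurement $u(s_j)$ at a recorded time $s_j\in(0,t_N)$.

**Definition 1 (Schedules).** A *schedule* selects probe times in increasing order. Each decision may use the entire sequence $r$, the probes and outputs already measured, and independent randomisation. The schedule has *budget* $\beta>0$ if it takes at most $\beta N+o_p(N)$ probes.

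A *Poisson schedule* has a known intensity $\rho\in\mathcal K$ that is bounded above and away from zero. Given $(r,u,e)$, its probe times form a Poisson process with intensity $\rho(t)$. Its budget is $\|\rho\|_1$.

The basic example is $\rho=\beta/T$. For a Poisson schedule, define

$$
\Delta(\varphi)=\int_0^{t_N}\varphi(t)\,dt-\sum_j\frac{\varphi(s_j)}{\rho(s_j)} .
$$

If $\varphi$ is determined by $(r,u,e)$, then Campbell's theorem [6] gives, conditionally on these signals,

$$
\mathbb E\Delta(\varphi)=0,\qquad \mathbb E\Delta(\varphi)^2=\int_0^{t_N}\frac{\varphi^2}{\rho}\,dt, \tag{2}
$$

$$
\mathbb E e^{\mathrm i\Delta(\varphi)}=\exp\int_0^{t_N}\left(e^{-\mathrm i\varphi/\rho}-1+\mathrm i\varphi/\rho\right)\rho\,dt. \tag{3}
$$

### 2.3 The Probed Instrumental Variable Estimator

Under a Poisson schedule, we drive the model with weighted impulses at the probe times. The resulting residual is

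$$
\varepsilon_k(\theta)=y(t_k)-\sum_jg_\theta(t_k-s_j)\frac{u(s_j)}{\rho(s_j)} .
$$

By (2), it has no interpolation bias, whatever the input. Its variance is reduced by control variates built from the record.

Let $f_1,f_2,\dots$ enumerate the signals whose value at $t_k+\tau$, $0\le\tau<T$, is the sine or cosine of $\omega\tau+\sum_l\omega_l^\top r_{k+l}$, where the frequencies are rational and finitely many are non-zero. Put $z_{i,k}=f_i(t_k)$. By uniqueness of Fourier transforms, the $f_i$ span a dense subspace of $\mathcal K$ and the $z_i$ a dense subspace of $\mathcal H$, for every law of $r$. Any other uniformly bounded family with finite memory and these density properties may be used. Unavailable entries of $r$ are replaced by zero.

Choose $K=K_N\to\infty$ with $K=O(\log N)$. Define $M(\theta)\in\mathbb R^{2K}$ by

$$
M_i(\theta)=\frac1N\sum_{k=1}^Nz_{i,k}\varepsilon_k(\theta),\qquad M_{K+i}=\frac1N\Delta(f_i),\qquad i\le K .
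$$

With $w_i(t,\theta)=\sum_{k=1}^Nz_{i,k}g_\theta(t_k-t)$, define also the $2K$-vectors

$$
\begin{aligned}
Z_k&=[z_{1,k}\ \dots\ z_{K,k}\ \ 0\ \dots\ 0]^\top,\\
v(t,\theta)&=[w_1(t,\theta)u(t)\ \dots\ w_K(t,\theta)u(t)\ \ f_1(t)\ \dots\ f_K(t)]^\top .
\end{aligned}
$$

**Definition 2 (Probed instrumental variable estimator).** Let $\tilde\theta$ minimise $\sum_{i\le K}2^{-i}M_i(\theta)^2$ over $\Theta$. Compute

$$
\hat\lambda=\Big|\frac1N\sum_ky(t_k)\varepsilon_k(\tilde\theta)\Big|,\qquad \hat D=-\frac{\partial M}{\partial\theta^\top}(\tilde\theta),
$$

$$
\hat\Omega=\frac{\hat\lambda}N\sum_kZ_kZ_k^\top+\frac1N\sum_j\frac{v(s_j,\tilde\theta)v^\top(s_j,\tilde\theta)}{\rho(s_j)^2},
$$

$$
\hat W=(\hat\Omega+K^{-1}I)^{-1},\qquad \hat L=(\hat D^\top\hat W\hat D)^{-1}\hat D^\top\hat W, \tag{4}
$$

with $\hat L=0$ if the last inverse does not exist. The estimate and its estimated normalised covariance are

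$$
\hat\theta=\tilde\theta+\hat LM(\tilde\theta),\qquad \hat P=\hat L\hat\Omega\hat L^\top .
$$

The estimator uses the record, the outputs, the probes and $\rho$. It does not use $\lambda$, $\bar u$ or $\sigma$.

### 2.4 Local Minimax Risk

Let $\mathcal U$ be the class of inputs that satisfy Assumption 2 below and have the same law of $r$, the same $\bar u$ and the same $\sigma$ as the given input. Since $\bar u$ is unknown, an estimator should also tolerate small changes in it.

**Definition 3 (Local minimax risk).** For a vector $c\ne0$, a schedule and an estimator $\check\theta$, let

$$
\mathcal R_c=\sup_{u\in\mathcal U}\ \sup_{\ell>0}\ \inf_{\epsilon>0}\ \limsup_{N\to\infty}\ \sup_{\theta,\mu}\ \mathbb E\min\big\{\ell,\,N[c^\top(\check\theta-\theta)]^2\big\}.
$$

The last supremum is over $\|\theta-\theta^*\|\le\epsilon$ and $\mu\in\mathcal K$ with $|\mu|\le\epsilon$. The data are generated by the system $\theta$ with input $u+\mu$ and record $r$.

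## 3 Theoretical Results

We show in turn that random probing is needed, that it has a limit of accuracy, and that this limit is attained. The following assumptions are used.

**Assumption 1.** The set $\Theta$ is compact and $\theta^*$ is an interior point. We have $m<n$, and for each $\theta\in\Theta$ the polynomial $A$ has degree $n$, is Hurwitz and is coprime with $B$.

**Assumption 2.** The input is jointly measurable, and the sequence of pairs $\big(r_k,\{u(t_k+\tau)\}_{0\le\tau<T}\big)$ is stationary and ergodic. Moreover, $\mathbb E\int_0^Tu^4dt<\infty$ and $\sigma$ is bounded. The noise is i.i.d. $\mathcal N(0,\lambda)$ with $\lambda>0$, and is independent of $(r,u)$.

**Assumption 3.** We have $\mathbb E\{\bar\psi_0\bar\psi_0^\top\}\succ0$, and $\mathcal G_\theta\bar u\neq\mathcal G\bar u$ in $\mathcal H$ for every $\theta\in\Theta\setminus\{\theta^*\}$.

Assumption 3 is the usual identifiability requirement, applied to $\bar u$. By Assumption 1, there are $C,\gamma>0$ such that, on a neighbourhood of $\Theta$,

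$$
\|\partial_\theta^{\,l}g_\theta(t)\|\le Ce^{-\gamma t},\qquad l=0,1,2,\quad t>0. \tag{5}
$$

The value of $C$ may change from line to line.

### 3.1 Necessity of Random Probing

**Theorem 1 (Non-identifiability).** *Suppose Assumptions 1–3 hold. Suppose also that there is a set $S\subset(0,T)$ of positive measure such that the input is never measured at a time $t_k+\tau$ with $\tau\in S$. This is the case for all deterministic sampling instants.*

*Then, for every $\theta'$ close enough to $\theta^*$, there is an input $u'$ such that $(\theta',u')$ satisfies Assumptions 1–3 and produces exactly the same data as $(\theta^*,u)$. Hence no estimator is consistent under these assumptions.*

**Proof of Theorem 1.** Deterministic instants have countably many offsets modulo $T$, so $S$ can be taken as their complement.

Realise the system in observer canonical form $\dot x=Fx+Hu$, with output $c_0^\top x$ and $c_0=[1\ 0\ \dots\ 0]^\top$. Let $(F',H')$ be the corresponding matrices for $\theta'$. Both pairs are controllable by coprimeness. Put $h(\tau)=e^{F'(T-\tau)}H'$ and $\Gamma=\int_Shh^\top d\tau$. If $q^\top\Gamma q=0$, then the analytic function $q^\top h$ vanishes identically, so $q=0$. Thus $\Gamma$ is invertible. Define

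$$
\delta_k=x(t_{k+1})-e^{F'T}x(t_k)-\int_0^Th(\tau)u(t_k+\tau)\,d\tau,
$$

$$
u'(t_k+\tau)=u(t_k+\tau)+\mathbf 1_S(\tau)h^\top(\tau)\Gamma^{-1}\delta_k .
$$

Then $x(t_{k+1})=e^{F'T}x(t_k)+\int_0^Th(\tau)u'(t_k+\tau)d\tau$. By stability, $x(t_k)$ is also the stationary state of the system $\theta'$ driven by $u'$. The sampled outputs therefore agree, and so do all measured input values.

The vector $\delta_k$ is obtained from $u$ by a time-invariant linear filter with an exponentially decaying kernel of size $O(\|\theta'-\theta^*\|)$. Hence $u'$ satisfies Assumption 2, and $\bar u'\to\bar u$ in $\mathcal K$ as $\theta'\to\theta^*$.

For $\theta'$ near $\theta^*$, the matrix in Assumption 3 therefore remains uniformly positive definite. By (5), this gives $\mathcal G_\theta\bar u'\ne\mathcal G_{\theta'}\bar u'$ for all $\theta\ne\theta'$ in a fixed ball about $\theta^*$. Outside that ball, the same follows from compactness and Assumption 3 for $\theta^*$. ∎

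### 3.2 Asymptotic Minimax Lower Bound

For a Poisson schedule, define the operator $R_\rho$ on $\mathcal H$ and the matrix $P_\rho$ by

$$
R_\rho=\lambda I+\mathcal G\,\frac{\sigma^2}{\rho}\,\mathcal G^\dagger,\qquad P_\rho=\big\langle\bar\psi,R_\rho^{-1}\bar\psi^\top\big\rangle^{-1}. \tag{6}
$$

Here $\sigma^2/\rho$ acts by multiplication, and $R_\rho^{-1}$ acts entrywise. The operator $R_\rho$ is bounded and $R_\rho\succeq\lambda I$. It is the output noise covariance that would result from adding CT white noise of intensity $\sigma^2/\rho$ to the input.

For a budget $\beta$, define

$$
V_c(\beta)=\min\Big\{\lambda\|\zeta\|^2+\frac1\beta\|\sigma\mathcal G^\dagger\zeta\|_1^2:\ \zeta\in\mathcal H,\ \langle\zeta,\bar\psi\rangle=c\Big\}. \tag{7}
$$

The objective is continuous and strongly convex, and the constraint is feasible by Assumption 3. There is thus a unique minimiser $\zeta^\circ$.

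**Theorem 2 (Asymptotic minimax lower bound).** *Under Assumptions 1–3, the following hold for every $c\neq0$ and every estimator, including estimators that know $\lambda$, $\bar u$, $\sigma$ and the law of $r$.*

1. *For a Poisson schedule with intensity $\rho$, $\ \mathcal R_c\ge c^\top P_\rho c$.*
2. *For any schedule with budget $\beta$, $\ \mathcal R_c\ge V_c(\beta)$.*

**Proof of Theorem 2.** For a parameter direction $\vartheta$ and a bounded $\kappa\in\mathcal K$, put

$$
\mathcal I(\vartheta,\kappa)=\lambda^{-1}\|\vartheta^\top\bar\psi+\mathcal G(\sigma\kappa)\|^2+\mathcal B(\kappa), \tag{8}
$$

where $\mathcal B(\kappa)=\|\rho\kappa^2\|_1$ in Statement 1 and $\mathcal B(\kappa)=\beta\|\kappa\|_\infty^2$ in Statement 2. Lemma 8 in the Appendix shows that

$$
\mathcal R_c\ge(c^\top\vartheta)^2/\mathcal I(\vartheta,\kappa) \tag{9}
$$

whenever the denominator is positive. It remains to choose $\vartheta$ and $\kappa$.

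For Statement 1, take

$$
\vartheta=P_\rho c,\qquad \zeta=R_\rho^{-1}(\vartheta^\top\bar\psi),\qquad \kappa=-\frac{\sigma}{\rho}\mathcal G^\dagger\zeta .
$$

Then $\vartheta^\top\bar\psi+\mathcal G(\sigma\kappa)=\lambda\zeta$, so that

$$
\mathcal I(\vartheta,\kappa)=\langle\zeta,R_\rho\zeta\rangle=\vartheta^\top P_\rho^{-1}\vartheta=c^\top P_\rho c=c^\top\vartheta .
$$

This $\kappa$ may be unbounded, but (8) is continuous in $\kappa\in\mathcal K$ in the Poisson case. Applying (9) to its truncations proves Statement 1.

For Statement 2, let $\Lambda=\|\sigma\mathcal G^\dagger\zeta^\circ\|_1$. The optimality condition for (7) provides a multiplier $\vartheta$ and a subgradient $\chi\in\mathcal K$ of $\|\cdot\|_1$ at $\sigma\mathcal G^\dagger\zeta^\circ$ such that

$$
\vartheta^\top\bar\psi=\lambda\zeta^\circ+\frac\Lambda\beta\mathcal G(\sigma\chi),\qquad |\chi|\le1,\qquad\langle\chi,\sigma\mathcal G^\dagger\zeta^\circ\rangle=\Lambda .
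$$

Taking the inner product with $\zeta^\circ$ gives $c^\top\vartheta=V_c(\beta)$. With $\kappa=-\Lambda\chi/\beta$, we obtain

$$
0<\mathcal I(\vartheta,\kappa)\le\lambda\|\zeta^\circ\|^2+\Lambda^2/\beta=V_c(\beta).
$$

Statement 2 now follows from (9). ∎

### 3.3 Asymptotic Distribution of the Estimates

To match Definition 3, we allow the system and the input to vary slightly with $N$. A fixed system and input correspond to $\theta_N=\theta^*$ and $\mu_N=0$.

**Theorem 3 (Asymptotic distribution).** *Suppose Assumptions 1–3 hold and a Poisson schedule is used. Let the data be generated by a system $\theta_N\to\theta^*$ with input $u_N=u+\mu_N$, where $\mu_N\in\mathcal K$ and $\|\mu_N\|_\infty\to0$. Then the estimator of Definition 2 satisfies*

$$
\hat P^{-1/2}\sqrt N(\hat\theta-\theta_N)\xrightarrow{dist.}\mathcal N(0,I), \tag{10}
$$

$$
P_{CR}-o_p(1)I\ \preceq\ \hat P\ \preceq\ P_\rho+o_p(1)I. \tag{11}
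$$

**Proof of Theorem 3.** We condition on $(r,u)$, outside a null set. The remaining randomness consists of the noise and the probe times, which are independent. Constants may depend on the realisation, but not on $N$ or the index $i$. The unconditional statements then follow by bounded convergence.

By Assumption 2 and the ergodic theorem,

$$
\frac1N\int_0^{t_N}u_N^4\,dt\le C,\qquad\int_{-\infty}^0e^{\gamma t}|u_N(t)|\,dt\le C. \tag{12}
$$

For fixed indices, the time averages used below converge to the expectations of their stationary versions. Indeed, the ergodic theorem applies at $(\theta^*,u)$. By (5), (12) and the Cauchy–Schwarz inequality, passing to $(\theta_N,u_N)$ changes the averages by $o(1)$. The same holds for the end effects, which decay exponentially away from $0$ and $t_N$.

Equations (2) and (12) imply

$$
\mathbb E\{(\Delta(\varphi)/N)^2\}\le C/N\quad\text{whenever}\quad|\varphi|\le C(1+u_N^2). \tag{13}
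$$

Write $v(t)=v(t,\theta_N)$, formed with the input $u_N$. Exchanging sums and integrals gives

$$
NM(\theta_N)=\sum_kZ_ke(t_k)+\Delta(v)+\sum_kZ_kx_k^0, \tag{14}
$$

where $x_k^0$ is the response to the input before time zero, and $\sum_k|x_k^0|\le C$. Hence $\mathbb E\{M_i(\theta_N)^2\}\le C/N$.

By (5), the $w_i$ and their first two $\theta$-derivatives are uniformly bounded. Consequently,

$$
\sup_{i,\theta}\big(\|\partial_\theta M_i\|+\|\partial_\theta^2M_i\|\big)\le\frac CN\sum_j\big(1+u_N(s_j)^2\big)=O_p(1). \tag{15}
$$

The same bound holds for the first derivatives of the entries of the second term in $\hat\Omega$.

*Step 1: The initial estimate.* For fixed $i$ and $\theta$, by (13) and ergodicity,

$$
M_i(\theta)\xrightarrow{p}\langle z_i,(\mathcal G-\mathcal G_\theta)\bar u\rangle,\qquad\partial_\theta M_i(\theta_N)\xrightarrow{p}-\langle z_i,\bar\psi\rangle .
$$

Let $\|M\|_w^2=\sum_{i\le K}2^{-i}M_i^2$. By (15) and the summability of the weights, $\|M(\theta)\|_w^2$ converges in probability, uniformly on $\Theta$. The limit is continuous, and it vanishes only at $\theta^*$ by Assumption 3 and the density of the span of the $z_i$. Thus $\tilde\theta\to\theta^*$ in probability.

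For the same reasons, $\sum_i2^{-i}\langle z_i,\bar\psi\rangle\langle z_i,\bar\psi\rangle^\top\succ0$. Taylor's formula and the minimising property of $\tilde\theta$ then give, for some $c_1>0$,

$$
(c_1-o_p(1))\|\tilde\theta-\theta_N\|\le\|M(\tilde\theta)-M(\theta_N)\|_w\le2\|M(\theta_N)\|_w .
$$

Therefore

$$
\tilde\theta-\theta_N=O_p(N^{-1/2}). \tag{16}
$$

*Step 2: The estimated matrices.* Let $\psi_{N,k}=\int_0^{t_k}\partial_\theta g_{\theta_N}(t_k-t)u_N(t)dt$, and define the conditionally deterministic matrices

$$
D_N=\frac1N\sum_kZ_k\psi_{N,k}^\top,\qquad\Omega_N=\frac\lambda N\sum_kZ_kZ_k^\top+\frac1N\int_0^{t_N}\frac{vv^\top}\rho\,dt .
$$

We first consider $\hat\lambda$. Put $Y(t)=\sum_{k\le N:\,t_k>t}|y(t_k)|e^{-\gamma(t_k-t)}$. Then $\int_0^{t_N}Y^4dt\le C\sum_ky(t_k)^4=O_p(N)$. We have

$$
\sum_ky(t_k)\varepsilon_k(\theta_N)=\sum_ky(t_k)\big(e(t_k)+x_k^0\big)+\Delta\Big(u_N\sum_ky(t_k)g_{\theta_N}(t_k-\cdot)\Big).
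$$

The first term is $N\lambda+O_p(\sqrt N)$. Given the noise, the second has mean zero and variance at most $C\int_0^{t_N}u_N^2Y^2dt=O_p(N)$. The $\theta$-derivative of the left side is bounded by $C\sum_j|u_N(s_j)|Y(s_j)=O_p(N)$. Hence (16) gives $\hat\lambda-\lambda=O_p(N^{-1/2})$.

Applying (13) entrywise at $\theta_N$, and then (15) and (16), we obtain

$$
\|\hat D-D_N\|+\|\hat\Omega-\Omega_N\|=O_p(KN^{-1/2}). \tag{17}
$$

*Step 3: The covariance.* Form $W_N$ and $L_N$ from $D_N$ and $\Omega_N$ as in (4). Put $J_N=D_N^\top W_ND_N$ and $P_N=L_N\Omega_NL_N^\top$. For every $c$,

$$
c^\top J_Nc=\max_{q\in\mathbb R^{2K}}\big\{2q^\top D_Nc-q^\top\Omega_Nq-K^{-1}\|q\|^2\big\}. \tag{18}
$$

Let $\Psi_N=(\lambda N)^{-1}\sum_k\psi_{N,k}\psi_{N,k}^\top$, which tends to $P_{CR}^{-1}$. Discarding the second term of $\Omega_N$ and completing the square for each $k$ gives

$$
2q^\top D_Nc-q^\top\Omega_Nq\le c^\top\Psi_Nc . \tag{19}
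$$

In particular, $J_N$ is bounded.

Now fix finite linear combinations $\zeta$ of the $z_i$ and $f$ of the $f_i$. Place their coefficients in the first and second halves of $q$, respectively. As $N\to\infty$, the expression in braces in (18) tends to

$$
2\langle\zeta,c^\top\bar\psi\rangle-\lambda\|\zeta\|^2-\mathbb E\int_0^T\frac{(u\,\mathcal G^\dagger\zeta+f)^2}\rho\,dt .
$$

Since $\mathcal G^\dagger\zeta$, $f$ and $\rho$ are determined by $r$, this equals

$$
2\langle\zeta,c^\top\bar\psi\rangle-\langle\zeta,R_\rho\zeta\rangle-\big\|(\bar u\,\mathcal G^\dagger\zeta+f)/\sqrt\rho\big\|^2. \tag{20}
$$

The signal $\mathcal G^\dagger\zeta$ is bounded, so $\bar u\,\mathcal G^\dagger\zeta\in\mathcal K$. By density, the last term of (20) can be made arbitrarily small through the choice of $f$. The supremum of the other two terms over $\zeta$ is $c^\top P_\rho^{-1}c$.

Every limit point of $J_N$ is therefore at least $P_\rho^{-1}$. For large $N$, it follows that $J_N$ is invertible, $L_ND_N=I$ and

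$$
P_N\preceq L_NW_N^{-1}L_N^\top=J_N^{-1}\preceq P_\rho+o(1)I. \tag{21}
$$

Taking $q=L_N^\top c'$ and $c=\Psi_N^{-1}c'$ in (19), with $c'$ arbitrary, also gives

$$
P_N\succeq\Psi_N^{-1}=P_{CR}+o(1). \tag{22}
$$

*Step 4: The limit distribution.* The norms of $W_N$ and $\hat W$ are at most $K$, those of $D_N$ and $\Omega_N$ are $O(K)$, and $J_N^{-1}$ is bounded. Hence, by (17), there is a fixed exponent $s$ such that

$$
\|L_N\|=O(K^s),\qquad\|\hat L-L_N\|+\|\hat P-P_N\|=O_p(K^sN^{-1/2}).
$$

Since $K=O(\log N)$, this proves (11) in view of (21) and (22).

By (15) and (16),

$$
M(\tilde\theta)=M(\theta_N)-\hat D(\tilde\theta-\theta_N)+O_p(K/N).
$$

With probability tending to one, $\hat L\hat D=I$. Using (14), we obtain

$$
\sqrt N(\hat\theta-\theta_N)=N^{-1/2}L_N\Big(\sum_kZ_ke(t_k)+\Delta(v)\Big)+o_p(1). \tag{23}
$$

The two terms in parentheses are independent, and the first is Gaussian. For the second, apply (3) with $\varphi=N^{-1/2}c^\top L_Nv$. The exponent in (3) differs from $-\frac12\int\varphi^2/\rho$ by at most $C\int|\varphi|^3$. By (12), this is $O(K^{3s+3}N^{-1/2})$, uniformly for bounded $c$.

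The characteristic function of the leading term in (23) is thus $\exp(-c^\top P_Nc/2)+o(1)$, uniformly for bounded $c$. Since $P_N$ and $P_N^{-1}$ are bounded and $\hat P-P_N\to0$ in probability, (10) follows. ∎

**Corollary 4 (Exact minimax risk).** *Suppose Assumptions 1–3 hold.*

1. *Under any Poisson schedule, the estimator of Definition 2 has $\mathcal R_c=c^\top P_\rho c$ for every $c\ne0$. It is therefore locally minimax for all $c$ simultaneously.*
2. *The infimum of $\mathcal R_c$ over all estimators and all schedules with budget $\beta$ is $V_c(\beta)$. It is approached by this estimator with Poisson schedules.*

**Proof of Corollary 4.** Suppose that $\mathcal R_c>c^\top P_\rho c$. Then there are $u\in\mathcal U$, $\ell<\infty$ and a subsequence with $\theta_N\to\theta^*$ and $\|\mu_N\|_\infty\to0$ along which the truncated risk has a limit above $c^\top P_\rho c$. This contradicts (21) and the conditional normal approximation in Step 4, by bounded convergence. Together with Theorem 2, this proves Statement 1.

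For Statement 2, the Cauchy–Schwarz inequality in the inner product $\langle\cdot,R_\rho\cdot\rangle$ gives $c^\top P_\rho c\le\langle\zeta,R_\rho\zeta\rangle$ whenever $\langle\zeta,\bar\psi\rangle=c$. Put

$$
\varphi=\sigma|\mathcal G^\dagger\zeta^\circ|,\qquad \varphi_j=\min\{j,\max\{\varphi,1/j\}\},\qquad \rho_j=\beta\varphi_j/\|\varphi_j\|_1 .
$$

Each $\rho_j$ defines a Poisson schedule with budget $\beta$. Since $\varphi^2/\varphi_j\le\varphi+\varphi^2/j$,

$$
c^\top P_{\rho_j}c\le\lambda\|\zeta^\circ\|^2+\frac1\beta\Big(\|\varphi\|_1+\frac Tj\Big)\Big(\|\varphi\|_1+\frac{\|\varphi\|^2}j\Big)\longrightarrow V_c(\beta).
$$

Theorem 2 gives the reverse inequality. ∎

**Remark 5.** The optimality in Corollary 4 concerns the worst case over $\mathcal U$. When $\sigma\ne0$, it does not exclude a smaller variance at an individual input with further structure. The intensities $\rho_j$ are a form of Neyman allocation [10]. As is usual in experiment design, they depend on the unknown system, noise level and input law, and in general they require the record in advance. Statement 1 with a constant intensity needs none of this.

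**Corollary 6 (Unknown deterministic hold).** *Suppose Assumptions 1–3 hold and a Poisson schedule is used. If $\sigma=0$, then*

$$
\sqrt N(\hat\theta-\theta^*)\xrightarrow{dist.}\mathcal N(0,P_{CR}).
$$

*If instead $\sigma>0$ almost everywhere, then $P_\rho\succ P_{CR}$.*

**Proof of Corollary 6.** If $\sigma=0$, then $\bar\psi=\psi$ and $R_\rho=\lambda I$. Hence $P_\rho=P_{CR}$, and Theorem 3 applies.

For the second claim, we show that $\mathcal G^\dagger$ is injective. In the realisation used for Theorem 1, put $\pi_k=\sum_{j\ge0}\zeta_{k+j}c_0^\top e^{FjT}$. Then $(\mathcal G^\dagger\zeta)(t_{k-1}+\tau)=\pi_ke^{F(T-\tau)}H$. If this signal vanishes, controllability gives $\pi_k=0$ for all $k$, and so $\zeta_kc_0^\top=\pi_k-\pi_{k+1}e^{FT}=0$.

Thus $R_\rho-\lambda I$ is positive and injective, and so is $\lambda^{-1}I-R_\rho^{-1}$. Consequently,

$$
P_\rho^{-1}\prec\lambda^{-1}\mathbb E\{\bar\psi_0\bar\psi_0^\top\}\preceq P_{CR}^{-1}. \qquad ∎
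$$

The case $\sigma=0$ covers any noise-free, time-invariant device that generates the input from $r$, subject to Assumptions 2 and 3. Examples are an unknown reconstruction filter, a saturating actuator, a pulse-width modulator and the first stage of a cascade. Random probes are needed even in this case, because the input $u'$ of Theorem 1 is a function of $r$ whenever $u$ is.

**Corollary 7 (Frequency-domain form).** *Suppose Assumptions 1–3 hold, $\sigma$ is constant almost everywhere and $\rho=\beta/T$. Let $F_{\bar\psi}$ be the spectral measure of $\bar\psi$, with total mass $\mathbb E\{\bar\psi_0\bar\psi_0^\top\}$, and let $\Phi(\omega)$ denote the expression (1). Then*

$$
P_\rho^{-1}=\int_{-\pi}^\pi\frac{dF_{\bar\psi}(\omega)}{\Phi(\omega)} .
$$

**Proof of Corollary 7.** The operator $\mathcal G\mathcal G^\dagger$ is convolution with the sequence

$$
\int g_{\theta^*}(t)g_{\theta^*}(t+jT)\,dt=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\omega j}\,\frac1T\sum_l\Big|G^*\Big(\mathrm i\frac{\omega+2\pi l}T\Big)\Big|^2d\omega,
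$$

where we have used Parseval's identity and folded the frequency axis. Hence $R_\rho$ is the filter with frequency response $\Phi$, and the claim follows from (6). ∎

## 4 Numerical Example

We evaluate the bound analytically for the first order system $G^*(p)=b/(ap+1)$ considered in [12]. Let $r$ be i.i.d. standard Gaussian. The input is the ZOH of $r$ plus an unmodelled ripple with conditional mean zero and constant conditional variance $\sigma^2$, and $\rho=\beta/T$.

Put $\alpha=e^{-T/a}$ and $\alpha'=\alpha T/a^2$. Define $\tilde\lambda>0$ and $\tilde\alpha\in(0,\alpha]$ by the spectral factorisation

$$
\tilde\lambda|1-\tilde\alpha e^{-\mathrm i\omega}|^2=\lambda|1-\alpha e^{-\mathrm i\omega}|^2+\frac{\sigma^2}\beta\,\frac{Tb^2(1-\alpha^2)}{2a}.
$$

Then $\Phi(\omega)=\tilde\lambda|1-\tilde\alpha e^{-\mathrm i\omega}|^2/|1-\alpha e^{-\mathrm i\omega}|^2$. The two entries of $\bar\psi$ are obtained from $r$ through the discrete-time filters

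$$
-\frac{b\alpha'z^{-1}(1-z^{-1})}{(1-\alpha z^{-1})^2}\qquad\text{and}\qquad\frac{(1-\alpha)z^{-1}}{1-\alpha z^{-1}} .
$$

Corollary 7 gives

$$
[P_\rho]_{11}=\frac{\tilde\lambda(1+\alpha)(1-\alpha\tilde\alpha)^2}{b^2\alpha'^2(1-\alpha)},\qquad[P_\rho]_{22}=\frac{2\tilde\lambda(1-\alpha\tilde\alpha)(1-\tilde\alpha)}{(1-\alpha)^3}.
$$

For $a=0.1$, $b=10$, $T=0.01$ and $\lambda=1$, the values are as follows.

| $\sigma^2/\beta$ | $[P_\rho]_{11}$ | $[P_\rho]_{22}$ |
|---|---|---|
| $0$ | $8.03\times10^{-3}$ | $40.0$ |
| $10^{-3}$ | $8.43\times10^{-3}$ | $43.0$ |
| $10^{-2}$ | $1.17\times10^{-2}$ | $68.4$ |
| $10^{-1}$ | $3.77\times10^{-2}$ | $288$ |

The first row agrees with the CRLB reported in [12]. With one probe per period on average, a ripple whose standard deviation is 10% of that of the command raises the minimax variance of the gain estimate by about 71%.

## 5 Conclusion

We have obtained the exact local minimax accuracy for the CT output error model with unknown input intersample behaviour, under Assumptions 1–3 and at a fixed sampling period. Deterministic sampling does not identify the system, whereas Poisson probing at any positive rate does. In the worst case, the uncertainty between samples acts as white input noise whose intensity is the interpolation error variance divided by the probing intensity. A single instrumental variable estimator attains the resulting bound without an input model, and it attains the CRLB for known intersample behaviour when the input is determined by the record. Feedback, coloured output noise and finite-sample performance are not covered by this analysis.

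## Appendix

**Lemma 8 (Least favourable inputs).** *Suppose Assumptions 1–3 hold, and consider either a Poisson schedule or an arbitrary schedule with budget $\beta$. Let $\kappa\in\mathcal K$ be bounded, and let $\mathcal I(\vartheta,\kappa)$ be the corresponding quantity (8). Then every estimator satisfies $\mathcal R_c\ge(c^\top\vartheta)^2/\bar I$ for every $\bar I>\mathcal I(\vartheta,\kappa)$.*

**Proof of Lemma 8.** We construct inputs whose fluctuations about $\bar u$ are so fast that the system averages them out, while the probes see their full variance.

*Step 1: A one-parameter family.* Fix an integer $\nu$ and divide time into cells $[lT/\nu,(l+1)T/\nu)$, $l\in\mathbb Z$. Let $\kappa_l$ be the average of $\kappa$ over cell $l$, and let $\kappa^\nu$ be the resulting step signal. Then $\|\kappa^\nu\|_\infty\le\|\kappa\|_\infty$, and $\kappa^\nu\to\kappa$ in $\mathcal K$ as $\nu\to\infty$.

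Let the $\xi_l$ be i.i.d. standard Gaussian and independent of $(r,e)$. For real $\eta$ near zero, consider the system $\theta^*+\eta\vartheta$ with input

$$
u^\eta(t)=\bar u(t)+\sigma(t)(\xi_l+\eta\kappa_l),\qquad t\text{ in cell }l .
$$

The product of an ergodic sequence and an independent i.i.d. sequence is ergodic, so $u^0\in\mathcal U$. Moreover, $u^\eta-u^0=\eta\sigma\kappa^\nu$ belongs to $\mathcal K$ and is bounded by $C|\eta|$. If $r_k=u(t_k)$, then $\bar u(t_k)=r_k$ and $\sigma(t_k)=0$, so these inputs also have the prescribed regular samples.

*Step 2: An enlarged experiment.* Giving the estimator more data can only lower the best achievable risk. At the outset, reveal $r$, the randomisation of the schedule and all $\xi_l$ with $l<0$. When cell $l$ is first probed, reveal $X_l=\xi_l+\eta\kappa_l$, which determines all probes in that cell. Just before $y(t_k)$, reveal $\xi_l$ for every unprobed cell in $[t_{k-1},t_k)$.

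Put $X_l=\xi_l$ for unprobed cells, including those with $l<0$, and let $U$ be the union of these cells. Let $\tilde u=\bar u+\sigma X_l$ on cell $l$.

No observation involves $\xi_l$ before $X_l$ is revealed. Given the earlier observations, $X_l$ is therefore $\mathcal N(\eta\kappa_l,1)$ for a probed cell and $\mathcal N(0,1)$ otherwise. Similarly, $y(t_k)$ is conditionally Gaussian with variance $\lambda$ and mean

$$
x_k(\eta)=\big(\mathcal G_{\theta^*+\eta\vartheta}(\tilde u+\eta\sigma\kappa^\nu\mathbf 1_U)\big)_k .
$$

The decisions of the schedule are functions of the earlier observations, so they contribute no factor to the likelihood ratio.

From now on, we work under $\eta=0$, where $\tilde u=u^0$. With $\delta_k=x_k(\eta)-x_k(0)$, the log-likelihood ratio is

$$
\sum_{l\text{ probed}}\Big(\eta\kappa_l\xi_l-\tfrac12\eta^2\kappa_l^2\Big)+\frac1\lambda\sum_k\Big(\delta_ke(t_k)-\tfrac12\delta_k^2\Big). \tag{24}
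$$

Let $\psi^0=\partial_\theta\mathcal G_\theta\tilde u$ at $\theta^*$, and put

$$
d_k=\vartheta^\top\psi^0_k+\big(\mathcal G(\sigma\kappa^\nu\mathbf 1_U)\big)_k .
$$

By (5), $|d_k|\le CQ_k$ and $|\delta_k-\eta d_k|\le C\eta^2Q_k$, where

$$
Q_k=\int_{-\infty}^{t_k}e^{-\gamma(t_k-t)}(1+|u^0(t)|)\,dt
$$

is stationary and square integrable. Take $\eta=h/\sqrt N$ with $h$ fixed. Then $\sum_k(\delta_k-\eta d_k)e(t_k)$ is a martingale sum with variance $O(1/N)$, and $\sum_k(\delta_k^2-\eta^2d_k^2)=O_p(N^{-1/2})$. Hence (24) equals

$$
\frac h{\sqrt N}S_N-\frac{h^2}2I_N+o_p(1), \tag{25}
$$

where

$$
S_N=\sum_{l\text{ probed}}\kappa_l\xi_l+\frac1\lambda\sum_kd_ke(t_k),\qquad I_N=\frac1N\sum_{l\text{ probed}}\kappa_l^2+\frac1{\lambda N}\sum_kd_k^2 .
$$

*Step 3: A bound on the information.* The first term of $I_N$ is at most $N^{-1}\sum_j\kappa^\nu(s_j)^2$. For a Poisson schedule, this tends in probability to $\|\rho(\kappa^\nu)^2\|_1$. For a schedule with budget $\beta$, it is at most $\beta\|\kappa\|_\infty^2+o_p(1)$.

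For the second term, (5) gives $\sum_k(\mathcal Gf)_k^2\le C\int f^2dt$ for every path $f$. The probed cells have total length at most $(\beta N+o_p(N))T/\nu$, with $\beta=\|\rho\|_1$ in the Poisson case. Removing the factor $\mathbf 1_U$ therefore changes $(N^{-1}\sum_kd_k^2)^{1/2}$ by at most $C\nu^{-1/2}+o_p(1)$.

By independence of the $\xi_l$ and boundedness of $\sigma$,

$$
\mathbb E\|\psi_0^0-\bar\psi_0\|^2=\sum_l\mathbb E\Big\|\int_{\text{cell }l}\partial_\theta g_{\theta^*}(-t)\sigma(t)\,dt\Big\|^2\le\frac C\nu .
$$

The ergodic theorem now yields

$$
\Big(\frac1N\sum_kd_k^2\Big)^{1/2}\le\|\vartheta^\top\bar\psi+\mathcal G(\sigma\kappa^\nu)\|+C\nu^{-1/2}+o_p(1),
$$

with $C$ independent of $\nu$. Since $\bar I>\mathcal I(\vartheta,\kappa)$, we can fix $\nu$ so large that $\mathbb P(I_N\le\bar I)\to1$.

*Step 4: Local asymptotic normality.* The sequence $I_N$ need not converge. As in [1], we append one last observation whose conditional law is

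$$
\mathcal N\Big(\eta\sqrt{N\max\{\bar I-I_N,0\}},\,1\Big).
$$

This is legitimate because $I_N$ is a function of the enlarged data. Let $S_N'$ be $S_N$ plus the score of the new observation. On the event $\{I_N\le\bar I\}$, expression (25) becomes

$$
hS_N'/\sqrt N-h^2\bar I/2+o_p(1).
$$

Each term of $S_N'$, taken in order of observation, is conditionally centred Gaussian with a variance determined by the past. Stop the sum before its accumulated variance would exceed $N\bar I$, and complete it with a Gaussian term having the missing variance. Successive conditioning in the characteristic function shows that the result is exactly $\mathcal N(0,N\bar I)$. It equals $S_N'$ on $\{I_N\le\bar I\}$. The enlarged family is thus locally asymptotically normal with information $\bar I$.

For such a family, the local asymptotic minimax theorem [19, Theorem 3.11.5] states that every estimator $\check\theta$ satisfies

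$$
\sup_{\mathcal F}\liminf_{N\to\infty}\max_{h\in\mathcal F}\mathbb E_h\min\Big\{\ell,\,N\big[c^\top(\check\theta-\theta^*-h\vartheta/\sqrt N)\big]^2\Big\}\ge\mathbb E\min\{\ell,X^2\}.
$$

Here $\mathcal F$ ranges over the finite subsets of $\mathbb R$, and $X\sim\mathcal N(0,(c^\top\vartheta)^2/\bar I)$. For each $\mathcal F$ and each $\epsilon>0$, these alternatives eventually lie in the neighbourhood of $(\theta^*,u^0)$ used in Definition 3. Letting $\ell\to\infty$ completes the proof. ∎
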